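# The Dynamic and Stochastic Knapsack Problem with Batches and Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract**

When objects are offered to a knapsack one at a time, a concave weight distribution is known to make the optimal expected reward concave and the acceptance thresholds monotone. This paper asks whether that structure survives when several objects are seen at once. For equal rewards and independent weights with a concave distribution, it survives for arbitrary batch sizes. In the extreme case of the static knapsack problem, the expected number of objects packed is concave in the capacity and submodular in the set of objects, and the unused capacity is stochastically increasing in the capacity. With unequal rewards, the last two properties are shown to fail. Concavity is proved for arbitrary rewards when the weight density, given the reward, is constant up to the capacity of the knapsack.

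**Keywords:** dynamic programming, random knapsack, submodularity, stochastic monotonicity

## 1 Introduction

Indivisible objects make the value of a knapsack irregular. Extra capacity may be worthless until some object fits, and two objects may be worth more together than apart. Papastavrou, Rajagopalan and Kleywegt (1996) found that these irregularities persist in expectation when random objects arrive over time. They also found a remedy, their *Consistency Condition*: the distribution function of the weight, given the reward, is concave.

In their model at most one object arrives per period, so each decision involves one random weight. The question studied here is whether the condition also works for a decision maker who compares several objects before choosing. The problem has the following features:

a. Objects arrive in batches of random size until a deadline.

b. All weights and rewards in a batch are revealed together.

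c. Any subset that fits may be accepted, and the rest of the batch is lost.

A single batch gives the classical 0–1 knapsack problem with random data, that is, the problem with complete foresight. Two settings illustrate the question:

1. *Booking cargo.* A carrier reviews each day's requests together. It would like to know whether its standards should loosen as departure approaches, as they do when requests are answered one by one.

2. *Planning a shift.* A shop completes as many short jobs as it can before closing. It would like to know whether longer shifts and additional customers yield diminishing expected returns.

For single arrivals, the structural results of Papastavrou et al. (1996) were carried to continuous time by Kleywegt and Papastavrou (2001) and used for mechanism design by Dizdar et al. (2011). Arlotto et al. (2015) proved and used concavity for uniform weights. All of this work treats one object per decision.

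With foresight and equal rewards, the lightest objects are packed first. Their number has been studied through bounds and limit theorems (Coffman et al. 1987; Bruss and Robertson 1991; Boshuizen and Kertz 1999). It is the benchmark in recent analyses of online policies (Arlotto and Xie 2020; Arlotto et al. 2026). For general rewards, the optimum lies within one reward of its concave linear relaxation (Dantzig 1957), and Lueker (1998) studied its average behavior. These results give approximate concavity. I know of no earlier proof of exact concavity or submodularity for the expected optimum.

The closest result in form is due to Brown (1980). For a renewal process with decreasing failure rate, he showed that the age increases stochastically, the increments decrease stochastically, and the renewal function is concave (see also Yu 2011). A concave distribution is not enough there: uniform weights give the convex renewal function $e^c-1$ on $[0,1]$. Theorem 3 below shows that, once the weights are sorted, concavity of the distribution gives all three conclusions.

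The answer to the question depends on the rewards. With equal rewards it is affirmative, both for the dynamic problem with batches and for the static problem. With unequal rewards, the static problem is not well-behaved in general. Its expected value is nevertheless concave for uniform weights, at capacities up to the largest possible weight. Whether concavity holds for unequal rewards under the Consistency Condition alone is not settled here.

Section 2 defines the model, and Section 3 gives the main tool. Sections 4 and 5 treat equal and random rewards, and Section 6 concludes. The lemma and the theorems are proved in the Appendix.

## 2 Model Description

There are $T$ periods. The batch sizes are independent and identically distributed (i.i.d.) with finite mean. The objects are i.i.d. and independent of the batch sizes. Each has a weight $W>0$ and a reward $R>0$, with $E[R]<\infty$. For a set $S$ of objects, $w(S)$ and $r(S)$ denote its total weight and reward.

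Let $V_t(c)$ be the optimal expected reward from period $t$ onward with remaining capacity $c$. Then $V_{T+1}=0$ and

$$V_t(c)=E\max_{S:\,w(S)\le c}\big[r(S)+V_{t+1}(c-w(S))\big], \tag{1}$$

where $S$ ranges over the subsets of the current batch. The **critical reward** and the **critical weight** are

$$R_t^c(w)=V_{t+1}(c)-V_{t+1}(c-w),\qquad W_t^c(r)=\sup\{w\ge 0: R_t^c(w)\le r\},$$

with $R_t^c(w)=\infty$ for $w>c$. An optimal subset maximizes $r(S)-R_t^c(w(S))$. Batches of size at most one give the model of Papastavrou et al. (1996).

**Consistency Condition:** For every $r$, the conditional distribution function $F_{W|R}(w|r)$ is concave in $w$ on $[0,\infty)$.

For the static problem with a finite set $A$ of objects, let

$$O_A(c)=\max\{r(S):S\subseteq A,\ w(S)\le c\}.$$

This is written $N_A(c)$ when all rewards equal 1. The subscript $n$ denotes $n$ i.i.d. objects.

Let $Y_A(c)$ be the capacity left unused by a lightest optimal subset. Suppose that the rewards are integers. Then $O_A(c-w)=O_A(c)$ exactly when $w\le Y_A(c)$. Hence an additional object of reward 1 and weight $w$ raises the optimum by

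$$\mathbf 1\{w\le Y_A(c)\}. \tag{2}$$

Thus $Y_A(c)$ is the critical weight of a decision maker with foresight.

## 3 General Results

The dynamic problem is called *well-behaved* on a range of capacities $[0,C]$ if the following properties hold there:

- $V_t(c)$ is concave non-decreasing in $c$, and concave non-increasing in $t$.
- $W_t^c(r)$ is non-decreasing in $c$ and in $t$.
- $R_t^c(w)$ is non-increasing in $c$ and in $t$.

As with single arrivals, everything follows from concavity in the capacity.

**Lemma 1** *If every $V_t$ is concave on $[0,C]$, then the problem is well-behaved on $[0,C]$.*

The main tool concerns a family of packing rules. Call $\tau:\mathbb R\to[0,\infty)$ a *regular threshold* if $\tau(y)$ and $y-\tau(y)$ are both non-decreasing. The *$\tau$-rule* starts with capacity $c\in\mathbb R$ and examines $n$ objects, lightest first. It accepts an object if its weight is at most $\tau(y)$, where $y$ is the capacity remaining at that moment, and it stops at the first rejection.

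For $j=0,\dots,n$, let $L_j(c)$ be the final remaining capacity plus the weights of the $j$ heaviest accepted objects (all of them, if fewer than $j$ are accepted).

**Theorem 1** *Suppose that the weights are positive and independent, with concave distribution functions that may differ from one another. For every regular threshold, the vector $L(c)=(L_0(c),\dots,L_n(c))$ is stochastically non-decreasing in $c$. That is, $E\,\Phi(L(c))$ is non-decreasing in $c$ for every bounded, measurable, coordinatewise non-decreasing $\Phi$.*

This does not hold for fixed weights, since the remaining capacity drops whenever one more object is accepted. The theorem says that these drops are offset in distribution.

## 4 Equal Rewards

In this section every reward equals 1.

**Theorem 2** *If the rewards are equal and the weight distribution is concave, then for every distribution of the batch size,*

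(i) *the problem is well-behaved at all capacities;*

(ii) *it is optimal to examine each batch lightest first, accepting objects as long as their weight is at most $W_t^y(1)$, where $y$ is the current remaining capacity;*

(iii) *under this policy, the capacity remaining after each period is stochastically non-decreasing in the initial capacity.*

Part (i) contains Theorem 3 of Papastavrou et al. (1996) as the case of single arrivals. The next result is the counterpart with foresight.

**Theorem 3** *Let $A$ be a finite set of objects with unit rewards and independent positive weights, each with a concave distribution function. Then*

(i) *$EN_A(c)$ is concave in $c$, and for every $x\ge0$ the increment $N_A(c+x)-N_A(c)$ is stochastically non-increasing in $c\ge 0$;*

(ii) *$EN_S(c)$ is a submodular function of $S\subseteq A$, and in particular $EN_n(c)$ is concave in $n$;*

(iii) *$Y_A(c)$ is stochastically non-decreasing in $c$;*

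(iv) *$Y_S(c)$ is stochastically non-increasing in $S\subseteq A$.*

By (2) and (iii), the expected gain from an additional object grows with the capacity. By (ii), it shrinks as competing objects are added. Suppose, for instance, that only $k$ customers can be invited to submit jobs, and that the choice must be made before the weights are known. Inviting them greedily by expected gain then achieves at least $1-1/e$ of the best expected count (Nemhauser et al. 1978).

### 4.1 Examples

For weights uniform on $(0,1)$ and $c\le1$,

$$EN_1(c)=c,\qquad EN_2(c)=2c-\tfrac12c^2,\qquad EN_3(c)=3c-\tfrac32c^2+\tfrac5{12}c^3 .$$

Concavity of the weight distribution cannot be dropped, because $EN_1$ is the distribution function itself.

Independence cannot be dropped either. Let $(W_1,W_2)$ be uniform on the triangle $w_1,w_2>0$, $w_1+w_2\le1$. Each weight is uniform given the other, and the joint density is non-increasing in both coordinates. Yet $EN(c)=1+c^2$ for $1/2\le c\le1$, which is strictly convex.

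## 5 Random Weights and Random Rewards

With single arrivals, the Consistency Condition works for arbitrary rewards (Papastavrou et al. 1996, Theorem 4). With foresight it does not.

**Proposition** *Let the objects be independent, and let each satisfy the Consistency Condition.*

a. *For i.i.d. objects with integer rewards, $EY_n(c)$ need not be non-decreasing in $c$, nor non-increasing in $n$.*

b. *$EO_A(c)$ need not be submodular in $A$, and the expected gain from an additional object need not be non-decreasing in $c$.*

c. *$O_n(c+x)-O_n(c)$ need not be stochastically non-increasing in $c$, even if the weights are uniform and independent of the rewards, and the rewards take only two values.*

**Example for a and b.** Let the reward be 3, 4 or 6 with equal probabilities. Given these rewards, let the weight be uniform on $(0,1)$, $(0,4)$ and $(0,3)$, respectively.

Let $x_1<x_2<\cdots$ be the weights of the objects of reward 4, with partial sums $X_k$. Let $M$ and $v_0$ be the total weight and reward of the other objects. For an integer $v$, let $m(v)$ be the least weight of a set with reward at least $v$. For $i=0,\dots,4$ and $2<\theta<3$, put

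$$\mu_i(\theta)=\min_{j,l\in\{0,1,2,\dots\}}\Big\{\theta\Big\lceil \frac{i+3j+6l}{4}\Big\rceil-j-3l\Big\}.$$

Replacing $(j,l)$ by $(j-2,l+1)$ or by $(j,l-2)$ lowers the expression. So only $j,l\in\{0,1\}$ matter, and comparing these four cases gives

$$(\mu_0,\dots,\mu_4)=(0,\ \theta-1,\ 2\theta-3,\ \theta,\ \theta).$$

Almost surely as $n\to\infty$, uniformly over $k$ with $2<x_k<3$,

$$m(v_0+4k+i)=M+X_k+\mu_i(x_k)+o(1). \tag{3}$$

For the lower bound, consider a set with reward at least $v_0+4k+i$ that omits $j$ objects of reward 3 and $l$ objects of reward 6. It contains at least $k+q$ objects of reward 4, where $q=\lceil(i+3j+6l)/4\rceil$. Its weight is therefore at least $M-j-3l+X_k+qx_k$.

For the upper bound, use the minimizing $j,l\le 1$ and omit the heaviest objects of those types. Their weights tend to 1 and 3, and the largest spacing of the $x_k$ tends to 0. This proves (3).

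The integral of $Y_n$ over $[m(v),m(v+1)]$ is half the squared length of that interval. By (3), the average of $Y_n$ over the block $[M+X_k,M+X_{k+1}]$ is $\ell(x_k)+o(1)$, where

$$\ell(\theta)=\frac{(\theta-1)^2+(\theta-2)^2+(3-\theta)^2}{2\theta}=\frac{3\theta}2-6+\frac7\theta .$$

By the law of large numbers, $(M+X_k)/n=2/3+x_k^2/24+o(1)$ uniformly in $k$. Consequently, for $5/6<\beta_1<\beta_2<31/36$,

$$\frac1n\int_{n\beta_1}^{n\beta_2}EY_n(c)\,dc\ \longrightarrow\ \int_{\beta_1}^{\beta_2}\ell\big(\sqrt{24\beta-16}\,\big)\,d\beta . \tag{4}$$

Expectations may be taken because $Y_n(c)\le4$ unless all objects fit. For $c\le n$ that event has exponentially small probability, since the mean weight is $4/3$, and $Y_n(c)\le n$ on it.

The function $\ell$ is strictly decreasing for $2<\theta<\sqrt{14/3}$, which corresponds to $5/6<\beta<31/36$. Comparing two disjoint intervals in (4) shows that, for large $n$, $EY_n(c)$ is not non-decreasing in $c$. Now keep the interval of capacities fixed and replace $n$ by $\lceil\lambda n\rceil$, with $\lambda$ slightly above 1. The limit in (4) strictly increases, so $EY_n(c)$ is not non-increasing in $n$. This proves a.

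For b, add an object of reward 1 whose weight is uniform on $(0,z)$, with $z$ above the capacities involved. By (2), its expected gain is $EY_n(c)/z$, so b follows from a.

**Example for c.** Let the weights be uniform on $(0,1)$, and let the reward be 2 or 3 with equal probabilities, independently of the weight. Now let $x_k$ refer to the objects of reward 2. For $\theta=x_k\in(2/3,1)$, the argument for (3) gives

$$m(v_0+2k+i)=M+X_k+\min_{j\ge0}\{\theta\lceil(i+3j)/2\rceil-j\}+o(1).$$

For $i=0,1,2$ the minima are $0$, $2\theta-1$ and $\theta$. The gaps between consecutive values $m(v)$ therefore alternate between $2\theta-1$ and $1-\theta$, up to $o(1)$.

The event $O_n(c)-O_n(c-\frac13)\ge2$ says that two of these values lie in $(c-\frac13,c]$. It occupies a fraction $(\theta-\frac23)/\theta+o(1)$ of each block. This fraction increases strictly with $\theta$, and the block lies at capacity $n(1+\theta^2)/4+o(n)$. Averaging as in (4) proves c.

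### 5.1 Uniform Distribution for the Weight

The Proposition shows that Theorem 1 has no direct analogue for optimal packings with unequal rewards. A different argument gives concavity when the weight density is flat over the relevant range.

**Theorem 4** *Suppose that $F_{W|R}(w|r)=f(r)\,w$ for $0\le w\le C$ and all $r$. Then, for every reward distribution with finite mean,*

(i) *the problem is well-behaved on $[0,C]$, for every distribution of the batch size;*

(ii) *$EO_n(c)$ is concave in $c$ on $[0,C]$, and concave in $n$ for each $c\le C$.*

The hypothesis holds when the weight is uniform on $(0,z)$ with $z\ge C$, where $z$ may depend on the reward. No restriction is placed on the number of objects that are packed.

## 6 Concluding Remarks

For equal rewards, the Consistency Condition does not rely on objects arriving one at a time. It yields concave values and monotone thresholds with batches of any size, and it makes the expected value of the static problem submodular. For unequal rewards, foresight can destroy both the monotonicity of the critical weight and submodularity.

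One question remains open: whether $EO_n(c)$ is concave in $c$ for arbitrary rewards under the Consistency Condition alone. Theorems 3 and 4 prove this for equal rewards and for flat densities, and the examples of Section 5 do not contradict it. It would also be interesting to treat a moving window of lookahead in place of disjoint batches.

## Appendix: Proofs

### Proof of Lemma 1

Clearly $V_t(c)$ is non-decreasing in $c$ and non-increasing in $t$. By (1),

$$V_t(c)-V_{t+1}(c)=E\max_S\big[r(S)-R_t^c(w(S))\big]. \tag{5}$$

Concavity of $V_{t+1}$ makes $R_t^c(w)$ non-increasing in $c$, so (5) is non-decreasing in $c$. Equivalently, $R_{t-1}^c(w)\ge R_t^c(w)$. Since the batches are identically distributed, (5) then gives $V_{t-1}-V_t\le V_t-V_{t+1}$. The statements about $W_t^c(r)$ follow from those about $R_t^c(w)$. ∎

### Proof of Theorem 1

The idea is to give additional capacity to the accepted object whose weight has the widest range, and then to match the boundary terms that arise.

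**Step 1: Reductions.** A positive variable with a concave distribution function has the form $UZ$, with $U$ uniform on $(0,1)$ and independent of $Z$. This is Khinchine's representation (Feller 1971, Section V.9). By conditioning, assume that $W_i$ is uniform on $(0,z_i)$, with $z_1\le\dots\le z_n$. It suffices to treat bounded Lipschitz $\Phi$, since the non-decreasing functions of this kind determine the stochastic order.

Assume also that $\tau$ is positive and continuously differentiable, with $0<\tau'<1$. Any regular threshold is a locally uniform limit of such functions: mollify it and mix it with $\frac12\log(1+e^y)$. For fixed $c$, the accepted set converges almost surely along this approximation. Indeed, almost surely $W_i\ne\tau(c-w(S))$ for all $S$ and all $i\notin S$.

Write $\phi(s;w)$ for the value of $\Phi(L)$ when the remaining capacity is $s$ and the list of accepted weights is $w$. The following properties are immediate from the definition of $L$:

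- $\phi$ is symmetric in the weights, and non-decreasing in $s$ and in each weight.
- Appending a weight of zero does not change $\phi$.
- Moving weight from an accepted object to $s$ does not decrease $\phi$.

**Step 2: A formula for the expectation.** Let $S$ be a set of objects, let $s=c-w(S)$, and let $g_S$ be the largest weight in $S$ (zero if $S$ is empty). Apart from ties, the rule accepts exactly $S$ if and only if

$$g_S\le\tau(s+g_S),\qquad\text{and}\qquad W_j>\max\{g_S,\tau(s)\}\ \text{ for all } j\notin S .$$

Since $u-\tau(s+u)$ increases with $u$, the first condition says that $u\le\tau(s+u)$ for every weight $u$ in $S$. Put

$$P_S(\mu)=\prod_{j\notin S}(z_j-\mu)^+ .$$

Write each nonempty $S$ as $K\cup\{a\}$, where $a$ is its largest index. Fix the weights $w\in\prod_{i\in K}(0,z_i)$ of the objects in $K$, and set

$$g=g_K,\qquad y=c-w(K),\qquad \psi(s,x)=\phi(s;w,x),\qquad \sigma=\inf\{s:g\le\tau(s+g)\}.$$

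Here $g<z_a$, and $\sigma$ may be infinite. Integrating over the weight $y-s$ of object $a$ gives

$$H(c):=z_1\cdots z_n\,E\Phi(L(c))=\phi(c;\emptyset)P_\emptyset(\tau(c))+\sum_{(K,a)}\int J(y)\,dw,$$

where

$$J(y)=\int_{e(y)}^{y}\psi(s,y-s)\,P_S\big(\max\{g,\,y-s,\,\tau(s)\}\big)\,ds,$$

$$e(y)=\min\big\{y,\ \max\{\sigma,\ y-\tau(y),\ y-z_a\}\big\}.$$

The inner maximum in $e(y)$ equals $\sigma$ if $\tau(y)<g$. It equals $y-\tau(y)$ if $g<\tau(y)<z_a$, and $y-z_a$ if $\tau(y)>z_a$.

The functions $J$ are Lipschitz, uniformly in $w$. So $H$ is Lipschitz and may be differentiated under the integral sign for almost every $c$. It remains to show that $H'\ge0$. Null sets are ignored from now on.

**Step 3: The derivative.** Write $-P_S'=Q^-+Q^+$, where

$$Q^-(\mu)=\sum_{b\notin S,\ b<a}\mathbf 1\{\mu<z_b\}P_{S\cup\{b\}}(\mu),\qquad Q^+(\mu)=\sum_{b>a}\mathbf 1\{\mu<z_b\}P_{S\cup\{b\}}(\mu).$$

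Leibniz's rule and $\partial\psi/\partial x\ge0$ give

$$J'(y)\ge I-G-D^--D^+ .$$

The upper endpoint contributes

$$I=\psi(y,0)\,P_S(\max\{g,\tau(y)\})\,\mathbf 1\{g<\tau(y+g)\}.$$

The lower endpoint contributes

$$G=\begin{cases}0,&\tau(y)<g,\\ (1-\tau'(y))\,\psi(y-\tau(y),\tau(y))\,P_S(\tau(y)),&g<\tau(y)<z_a,\\ \psi(y-z_a,z_a)\,P_S(\max\{z_a,\tau(y-z_a)\}),&\tau(y)>z_a.\end{cases}$$

The derivative of $P_S$ contributes

$$D^\pm=\int\psi(y-x,x)\,Q^\pm(x)\,\mathbf 1\big\{\max\{g,\tau(y-x)\}<x<\min\{z_a,\tau(y)\}\big\}\,dx .$$

Finally, the first term of $H$ has derivative at least

$$-\phi(c;\emptyset)\,\tau'(c)\sum_b\mathbf 1\{\tau(c)<z_b\}P_{\{b\}}(\tau(c)). \tag{6}$$

**Step 4: Cancellations.**

*(a) The terms $I$ with $\tau(y)<g$ cancel all the terms $D^-$.* In such a term $I$, the set $K$ is nonempty. Let $b$ be its heaviest object and let $x=g$ be that weight. Put $K'=K\setminus\{b\}$ and $y'=y+x$. The term becomes

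$$\phi(y'-x;w_{K'},x)\,P_{K'\cup\{a,b\}}(x)\quad\text{on}\quad \max\{g_{K'},\tau(y'-x)\}<x<\min\{z_b,\tau(y')\}.$$

Since $z_b\le z_a$, this is exactly the summand with index $b$ in $D^-$ for the pair $(K',a)$. The correspondence is one-to-one and onto. Moreover, $G$ and $D^+$ vanish when $\tau(y)<g$. So only configurations with $\tau(y)>g$ remain.

*(b) When $g<\tau(y)<z_a$, there is a surplus.* Since $\psi(y,0)\ge\psi(y-\tau(y),\tau(y))$,

$$I-G\ge\tau'(y)\,\phi(y;w)\,P_{K\cup\{a\}}(\tau(y)). \tag{7}$$

The right sides of (7) with $K=\emptyset$ cancel (6).

Each right side with $K\ne\emptyset$ is reassigned as follows. View $K$ itself as a pair, consisting of its largest index and the remaining indices, and sum over the index that was added to $K$. In the notation of Step 2, each pair $(K,a)$ and each $w$ then receives the credit

$$B=\int_{y-z_a}^{y}\psi(s,y-s)\,Q^+(\tau(s))\,\tau'(s)\,\mathbf 1\{\tau(s)>\max\{g,y-s\}\}\,ds .$$

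This credit vanishes when $\tau(y)<g$.

*(c) The credits cover everything that is left.* It remains to prove that, when $\tau(y)>g$,

$$B+\mathbf 1\{\tau(y)>z_a\}\,I\ \ge\ D^++\mathbf 1\{\tau(y)>z_a\}\,G. \tag{8}$$

Let $x_0$ be the unique solution of $x_0=\tau(y-x_0)$, so that $0<x_0<\tau(y)$. Let $x_1=\min\{x_0,z_a\}$.

Every value of $\psi$ in (8) has the form $\psi(y-x,x)$, which is non-increasing in $x$. On the left side $x\le x_1$, and on the right side $x\ge x_1$. All coefficients are non-negative. It therefore suffices to show that (8) is an equality when $\psi\equiv1$.

In that case, the substitution $\mu=\tau(s)$ gives

$$B=\int_{\max\{g,\,\tau(y-x_1)\}}^{\tau(y)}Q^+(\mu)\,d\mu .$$

If $x_0\le z_a$, then $\tau(y-x_1)=x_0$ and $\tau(y-z_a)\le z_a$, and $D^+$ is the integral of $Q^+$ from $\max\{g,x_0\}$ to $\min\{z_a,\tau(y)\}$. If $x_0>z_a$, then $D^+=0$ and $\tau(y-z_a)>z_a$. In both cases,

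$$B-D^+=\mathbf 1\{\tau(y)>z_a\}\int_{\max\{z_a,\,\tau(y-z_a)\}}^{\tau(y)}Q^+(\mu)\,d\mu .$$

For $\mu>z_a$ we have $Q^-(\mu)=0$, and hence $Q^+(\mu)=-P_S'(\mu)$. The last integral therefore equals

$$P_S(\max\{z_a,\tau(y-z_a)\})-P_S(\tau(y))=G-I .$$

This proves (8), and so $H'\ge0$. ∎

### Proof of Theorem 2

Fix $n$ independent weights as in Theorem 1. Let $X_k$ be the sum of the $k$ lightest.

First let $h:\mathbb R\to\mathbb R$ be concave, non-decreasing and Lipschitz, with $h(y)\to-\infty$ as $y\to-\infty$. Define

$$\Psi(c)=\max_{0\le k\le n}\,[k+h(c-X_k)],\qquad \tau(y)=\sup\{x\ge0:h(y)-h(y-x)\le1\}.$$

The threshold $\tau$ is non-decreasing by concavity, and $y-\tau(y)=\inf\{u:h(u)\ge h(y)-1\}$ is non-decreasing too. So $\tau$ is regular.

The increments of $k+h(c-X_k)$ are non-increasing in $k$, because successive weights increase while the remaining capacity decreases. Hence the $\tau$-rule attains the maximum. The function $\Psi$ is Lipschitz, and $\Psi'(c)=h'_+(L_0(c))$ for almost every $c$, where $h'_+$ is the right derivative. Therefore

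$$E\Psi(c_2)-E\Psi(c_1)=\int_{c_1}^{c_2}E\,h'_+(L_0(c))\,dc .$$

By Theorem 1 the integrand is non-increasing, so $E\Psi$ is concave.

Now let $h$ be bounded, continuous, concave and non-decreasing on $[0,\infty)$. The functions

$$h_M(y)=\sup_{u\ge0}\,[h(u)-M(u-y)^+]$$

satisfy the preceding assumptions. As $M\to\infty$, they decrease to $h(y)$ for $y\ge0$ and to $-\infty$ for $y<0$. Passing to the limit shows that

$$c\mapsto E\max_{k:\,X_k\le c}\,[k+h(c-X_k)]\quad\text{is concave on }[0,\infty). \tag{9}$$

Each $V_t$ is bounded. It is also continuous at 0, since $V_t(c)$ is at most the expected total reward of the objects with weight at most $c$. Averaging (9) over the batch size and using backward induction in (1) shows that every $V_t$ is concave. Lemma 1 gives (i).

The argument about increments, applied to $h=V_{t+1}$, gives (ii). The threshold $y\mapsto W_t^y(1)$, extended by zero to $y<0$, is regular for the same reasons as above. Applying Theorem 1 in each period gives (iii). ∎

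### Proof of Theorem 3

Take $\tau(y)=y^+$. The $\tau$-rule then packs the $N_A(c)$ lightest objects, and $L_0(c)=Y_A(c)$. Theorem 1 gives (iii).

For $0\le x\le c$,

$$N_A(c)-N_A(c-x)=\#\{j:L_j(c)<x\}.$$

The right side is a non-increasing function of $L(c)$, which gives the statement about increments in (i). Concavity is (9) with $h=0$.

For (ii) and (iv), adjoin to $S$ two unit-reward objects with fixed weights $u$ and $v$. By (2),

$$N_{S+u+v}(c)-N_{S+u}(c)-N_{S+v}(c)+N_S(c)=\mathbf 1\{Y_{S+u}(c)\ge v\}-\mathbf 1\{Y_S(c)\ge v\}. \tag{10}$$

We show that the expectation of (10) is at most zero. The left side is symmetric in $u$ and $v$, so we may assume $u\le v$.

Every object left out of an optimal packing is heavier than the unused capacity. So if $Y_{S+u}(c)\ge v\ge u$, the object of weight $u$ is packed. In that case $u\le c$. Removing the object leaves the lightest-first packing of $S$ at capacity $c-u$, with the same unused capacity. For $u\le c$, part (iii) now gives

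$$P[Y_{S+u}(c)\ge v]\le P[Y_S(c-u)\ge v]\le P[Y_S(c)\ge v],$$

and for $u>c$ the first probability is zero.

Thus (10) has non-positive expectation for all $u$ and $v$. Averaging over $u$ gives (iv), and averaging over both $u$ and $v$ gives (ii). ∎

### Proof of Theorem 4

Condition on the size and the rewards of a batch. The weights are then independent, and $W_i$ has constant density $f_i$ on $(0,C)$. Weights above $C$ never fit, so their distribution may be taken to be continuous.

Let $h$ be continuous, concave and non-decreasing on $[0,C]$, with $h(0)=0$, and put

$$\Psi(c)=\max_{S:\,w(S)\le c}\,[r(S)+h(c-w(S))].$$

We show that $E\Psi$ is concave on $[0,C]$. By uniform approximation, assume that $h$ is continuously differentiable with $h'>0$, and extend it linearly beyond $C$.

Let $\eta=h^{-1}$ on $[0,\infty)$ and $\eta=0$ on $(-\infty,0)$. Then $\eta$ is convex. For real $v$, define

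$$m(v)=\min_S\,[w(S)+\eta(v-r(S))].$$

For $c\ge0$, we have $\Psi(c)\ge v$ if and only if $m(v)\le c$. For each $v$, the minimizing set $S(v)$ is almost surely unique.

Let $\rho(v)$ be the largest reward of a minimizing set. If $r(S)>r(S')$, then $\eta(v-r(S))-\eta(v-r(S'))$ is non-increasing in $v$ by convexity. Hence $\rho$ is non-decreasing. Let $\Psi_i$, $m_i$ and $\rho_i$ denote the same quantities with object $i$ removed.

For $0\le c_1<c_2\le C$,

$$E\Psi(c_2)-E\Psi(c_1)=\int_{\mathbb R}P[c_1<m(v)\le c_2]\,dv .$$

Split this probability using the identity

$$1=\mathbf 1\{S(v)=\emptyset\}+\sum_i\mathbf 1\{i\in S(v)\}\,\frac{r_i}{\rho(v)} .$$

When $S(v)=\emptyset$, we have $m(v)=\eta(v)$. Substituting $v=h(c)$ shows that this part contributes $\int_{c_1}^{c_2}h'(c)\,P[\rho(h(c))=0]\,dc$.

For the part belonging to object $i$, fix the other weights. This conditioning is familiar from the analysis of Pareto-optimal knapsack solutions (Beier and Vöcking 2004). Almost surely, $i\in S(v)$ exactly when $W_i+m_i(v-r_i)<m_i(v)$. In that case

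$$m(v)=W_i+m_i(v-r_i),\qquad \rho(v)=r_i+\rho_i(v-r_i).$$

Integrating over $W_i$, the contribution of object $i$ is

$$f_i\,E\int_{c_1}^{c_2}\int_{\mathbb R}\mathbf 1\{m_i(v-r_i)\le c<m_i(v)\}\,\frac{r_i}{r_i+\rho_i(v-r_i)}\,dv\,dc .$$

The indicator says that $\Psi_i(c)<v\le\Psi_i(c)+r_i$. It follows that $E\Psi$ is absolutely continuous on $[0,C]$, with derivative

$$h'(c)\,P[\rho(h(c))=0]+\sum_i f_i\,E\int_0^{r_i}\frac{r_i}{r_i+\rho_i(\Psi_i(c)-u)}\,du .$$

Every term is non-increasing in $c$, because $h$, $\rho$, $\rho_i$ and $\Psi_i$ are non-decreasing and $h'$ is positive and non-increasing. So $E\Psi$ is concave.

Averaging over the batch, backward induction in (1), and Lemma 1 give (i). Continuity of $V_t$ at 0 holds as in the proof of Theorem 2. Taking $h=0$ gives concavity in $c$ in (ii).

For concavity in $n$, let $\kappa=E f(R)$, which may be assumed positive. An object has weight at most $c$ with probability $\kappa c$. Given this event, $W/c$ is uniform on $(0,1)$ and independent of $R$, and the distribution of $R$ does not depend on $c$. Hence $EO_n(c)=E\,\alpha(K_n)$ for a sequence $\alpha$ not depending on $c$ or $n$, where $K_n$ is binomial with parameters $n$ and $\kappa c$.

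Put $\delta=E[\alpha(K_{n-2}+2)-2\alpha(K_{n-2}+1)+\alpha(K_{n-2})]$. Then

$$\frac{d^2}{dc^2}EO_n(c)=n(n-1)\kappa^2\delta,\qquad EO_n(c)-2EO_{n-1}(c)+EO_{n-2}(c)=(\kappa c)^2\delta .$$

The first expression is non-positive, and therefore so is the second. ∎
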